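# Square-Root Tubes With Exponential Recovery: An Exact Second-Order Test for Local Trajectory Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robust control contraction metric certifies state and input tubes around every nominal trajectory, with radius proportional to the disturbance bound. No such metric exists if one nominal trajectory has an unstabilizable linearization. This paper studies what can still be certified. We consider smooth control-affine systems, all nominal trajectories in a compact state set with inputs in a compact convex set, small disturbances and initial errors, and controllers that may look ahead along the plan. An exponent $\theta$ is called achievable if the state and input deviations can be kept of order $(\text{disturbance bound}+\text{exponentially decaying initial error})^\theta$. We prove that $1/2$ is achievable if and only if the second variation takes both signs along every bounded costate that annihilates the inputs. No assumption on corank or Lie brackets is needed. If this test fails, no exponent above $1/3$ is achievable. If it fails with a margin and the input matrix has full column rank, no exponent is achievable. The best exponent is always $1$, $1/2$, or at most $1/3$. The square-root controller solves a nonconvex least-squares problem, and any second-order critical point of that problem suffices.

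**Index Terms**—Planning under uncertainty, robust control, underactuated systems, singular trajectories, contraction metrics

## I. Introduction

A planner that works with tubes needs a bound on the tracking error that holds for whichever trajectory it selects. Zhao et al. [1] obtain such a bound, for states and inputs, from a robust control contraction metric (RCCM). Their tube has radius $\alpha\bar w$ under disturbances of size $\bar w$, and initial errors are forgotten exponentially.

This guarantee depends on the worst nominal trajectory. For example, place the planar vehicle of [1] on a horizontal air table. At rest, its linearization has no authority over lateral velocity, so no RCCM exists on a planning set that allows the vehicle to stop. The vehicle can nevertheless resist a crosswind by turning and thrusting in phase. Since this effect is quadratic, one expects a tube of radius $\sqrt{\bar w}$. We determine exactly when quadratic effects provide such tubes, with exponential recovery, around all nominal trajectories.

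### A. Related Work

Control contraction metrics (CCM) were introduced in [2] and used to construct tubes in [1], [3]. Later work covers adaptive tube MPC [4] and tube MPC without online geodesics [5]. Finsler metrics are treated in [6], and necessary conditions for tracking in [7]. The synthesis methods in this line of work all stabilize the differential dynamics.

Oscillating inputs can track trajectories without a stabilizable linearization, under rank conditions on Lie brackets or symmetric products [8]–[10]. At equilibria, non-Lipschitz feedback can overcome uncontrollable unstable modes [11]. The power series method [12, Ch. 8] combines inputs of different orders of magnitude, and Coron and Rivas [13] use quadratic terms to give sufficient conditions for stabilization. The form of our control signal comes from this method. Controllability through quadratic drift is studied in [14], and quadratic obstructions in small time in [15].

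The closest general result is the index theorem in [16, Ch. 20]. An endpoint map is open at a critical point of corank $k$ if every nonzero scalar projection of its Hessian has negative index at least $k$. Related necessary conditions, with multipliers of bounded index, are derived by penalization in [17]. We borrow that idea in Lemma 4.

On a fixed horizon, indefiniteness alone does not imply openness. Every nonzero linear combination of the components of $(ab,bc,ca)$ is indefinite, yet their product is never negative. We use time shifts to remove this discrepancy, in the spirit of the lossless S-procedure of [18].

### B. Contribution

Call a solution of the adjoint equation *persistent* if it is nonzero, bounded in forward time, and annihilates the inputs. In the local setting of Section II, we prove the following classification.

| Class | Persistent costates | Best exponent |
|---|---|---|
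| I | There are none | $1$ |
| II | They exist, and each has an indefinite second variation | $1/2$ |
| III | One has a semidefinite second variation | At most $1/3$, possibly none |

Class I is uniform stabilizability of the linearizations, and its sufficiency is essentially classical. The contribution is the exact boundary between Classes II and III, together with the gap between $1/2$ and $1/3$. To our knowledge, these are new even for a single equilibrium, where the test reduces to a frequency-domain condition. The results include single-input systems and systems with a constant input matrix, for which brackets of the input fields give no extra direction.

Unlike the controller of [1], ours uses a finite preview of the plan. Its constants come from compactness and are not explicit.

*Organization of the paper.* Section II states the problem, and Section III proves the classification. Section IV derives tube radii for planning. Section V relates the test to contraction metrics, and Section VI gives examples.

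*Notations.* We write $|\cdot|$ for the Euclidean or induced norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\|w\|_{[0,t]}$ for the essential supremum of $|w|$ on $[0,t]$. Also, $\langle X\rangle=X+X^\top$. The constant $C$ may change from line to line.

## II. Problem Statement and Preliminaries

Consider

$$\dot x=f(x)+B(x)u+B_w(x)w,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

where $f$ and $B=[b_1,\dots,b_m]$ are $C^3$ and $B_w$ is $C^1$. Fix a compact set $\mathcal X$ and a compact convex set $\mathcal U$. A *nominal trajectory* is a solution $(x^\star,u^\star)$ of (1) on $[0,\infty)$ with $w=0$, $x^\star(t)\in\mathcal X$, and measurable $u^\star(t)\in\mathcal U$. We assume that one exists. These sets constrain the plan only, and the actual trajectory may leave them.

Write $\tilde x=x-x^\star$ and $\tilde u=u-u^\star$. A *controller* is any rule that produces a measurable input from the past state and the nominal trajectory. It has *preview* $T$ if at time $t$ it uses the nominal trajectory only up to time $t+T$.

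**Definition 1.** An exponent $\theta\in(0,1]$ is *achievable* if there are a controller and constants $C,\sigma,\bar s>0$ such that

$$|\tilde x(t)|+|\tilde u(t)|\le C\big(e^{-\sigma t}|\tilde x(0)|+\|w\|_{[0,t]}\big)^{\theta},\qquad t\ge0, \tag{2}$$

for every nominal trajectory, whenever $|\tilde x(0)|+\|w\|_{[0,\infty)}\le\bar s$.

*Remark 1.* For $\theta=1$, this is the local form of the estimate obtained in the proof of [1, Theorem 1], with output $(x,u)$ and zero nominal disturbance.

### A. Preliminaries

Along a nominal trajectory, let $A(t)$ and $F(t)$ be the first and second derivatives of $x\mapsto f(x)+B(x)u^\star(t)$ at $x^\star(t)$. Set $B(t)=B(x^\star(t))$ and $N_i(t)=\frac{\partial b_i}{\partial x}(x^\star(t))$. Let $\Phi$ be the transition matrix of $A$, and let $\bar a$ bound $|A|$ on $\mathcal X\times\mathcal U$. Define

$$H_t(\xi,v)=\tfrac12F(t)[\xi,\xi]+\sum_i v_iN_i(t)\xi .$$

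For $w=0$ and $|\tilde x|+|\tilde u|\le1$, Taylor's formula gives, uniformly over nominal trajectories,

$$\begin{gathered}
\dot{\tilde x}=A\tilde x+B\tilde u+r,\qquad |r|\le C|\tilde x|(|\tilde x|+|\tilde u|),\\
|r-H_t(\tilde x,\tilde u)|\le C|\tilde x|^2(|\tilde x|+|\tilde u|).
\end{gathered} \tag{3}$$

A *variation* is an input $v\in L^2(0,T)$ together with the solution of $\dot\xi=A\xi+Bv$, $\xi(0)=0$. It is *closed* if $\xi(T)=0$. A *costate* is a nonzero solution of $\dot\psi=-A^\top\psi$ along some nominal trajectory. Its *second variation* is the bounded quadratic form

$$J_\psi^T(v)=\int_0^T\psi^\top H_t(\xi,v)\,dt .$$

Let $\operatorname{ind}_T\psi$ be the supremum of the dimensions of spaces of closed variations on which $J_\psi^T$ is negative definite.

**Definition 2.** A costate is *singular* if $B^\top\psi=0$ on $[0,\infty)$. It is *persistent* if it is singular and bounded on $[0,\infty)$. A singular costate is *one-sided with margin* $c\ge0$ if

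$$J_\psi^T(v)\ge c\int_0^T|\psi||\xi|^2dt\quad\text{for all }T\text{ and all closed variations}. \tag{4}$$

"One-sided" alone means that (4) holds with $c=0$.

The system, together with $\mathcal X$ and $\mathcal U$, is in

- **Class I** if there is no persistent costate;
- **Class II** if persistent costates exist and none is one-sided;
- **Class III** if some persistent costate is one-sided.

Since $-\psi$ is persistent whenever $\psi$ is, in Class II the second variation of each persistent costate takes both signs on closed variations.

**Lemma 1.** Let $\psi_k$ be costates along nominal trajectories $(x_k^\star,u_k^\star)$, with $\psi_k(0)$ tending to a nonzero limit. Along a subsequence, $u_k^\star$ converges weak-$*$, and $x_k^\star,\Phi_k,\psi_k$ converge locally uniformly. The limits form a nominal trajectory, its transition matrix, and a costate $\psi$. Moreover:

(a) If $J_\psi^T$ is negative definite on a finite-dimensional space $V\subset L^2(0,T)$, then $J_{\psi_k}^T(v)\le-\eta\|v\|_2^2$ on $V$ for some $\eta>0$ and all large $k$.

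(b) If $\operatorname{ind}_T\psi_k\le d$ for all large $k$, then $\operatorname{ind}_T\psi\le d+n$.

*Proof.* The Banach–Alaoglu and Arzelà–Ascoli theorems give the subsequence. The limit input lies in $\mathcal U$ because $\mathcal U$ is closed and convex. The integral equations for $x^\star,\Phi,\psi$ are affine in $u^\star$, so they pass to the limit.

For fixed $v$, the states $\xi_k$ converge uniformly. Since $F$ is affine in $u^\star$, we get $J^T_{\psi_k}(v)\to J^T_\psi(v)$. This convergence is uniform on the unit sphere of $V$, which proves (a).

Being closed along the $k$th trajectory imposes at most $n$ linear conditions. A negative space of dimension $d+n+1$ for $\psi$ would therefore give $\operatorname{ind}_T\psi_k>d$ for large $k$. This proves (b). ∎

A forward time shift of a nominal trajectory is nominal. A closed variation on a subinterval, extended by zero, stays closed and has the same second variation. Thus passing to a subinterval cannot increase the index, and shifts preserve (4).

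**Lemma 2.** If $\psi$ is singular and $\operatorname{ind}_T\psi\le d<\infty$ for all $T$, then every sufficiently late shift of $\psi$ is one-sided.

*Proof.* Otherwise we can choose $d+1$ closed variations on successive disjoint intervals, each with negative second variation. Their states also have disjoint supports, so all cross terms vanish. The second variation is then negative definite on their span, a contradiction. ∎

Both lemmas hold, with the same proofs, when $J_\psi^T$ is replaced by $J_\psi^T-c\int_0^T|\psi||\xi|^2dt$. Lemma 2 then yields margin $c$.

## III. A Second-Order Test for Tube-Certified Tracking

We first construct the controller for Classes I and II. We then prove bounds that apply to every controller.

### A. Controller synthesis

**Lemma 3.** In Class I or II, there is $T>0$ such that

$$B^\top\psi=0\text{ on }[0,T]\ \text{ and }\ \operatorname{ind}_T\psi\le2n\quad\Longrightarrow\quad|\psi(T)|>4|\psi(0)|$$

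for every costate $\psi$. In Class I, the index hypothesis can be omitted.

*Proof.* We claim that for some $T_1$, every costate satisfying the hypotheses on $[0,T_1]$ has $|\psi(t)|>2|\psi(0)|$ at some $t\le T_1$.

If not, take counterexamples with $T_1\to\infty$ and $|\psi(0)|=1$. Lemma 1 gives a singular costate with $|\psi|\le2$ on $[0,\infty)$. This is impossible in Class I. Under the index hypothesis, the limit has index at most $3n$ on every horizon. Lemma 2 then gives a one-sided persistent costate, which is impossible in Class II. The claim follows.

Now suppose the hypotheses hold on $[0,T]$. Apply the claim repeatedly, restarting at each doubling time, until less than $T_1$ remains. This gives

$$|\psi(T)|\ge2^{\lfloor T/T_1\rfloor}e^{-\bar aT_1}|\psi(0)|,$$

and it suffices to take $T$ large. ∎

Fix this $T$, and define

$$Lv=\xi(T),\qquad Q(v)=\int_0^T\Phi(T,t)H_t(\xi,v)\,dt .$$

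Let $Q(\cdot,\cdot)$ be the associated symmetric bilinear map. For $\psi(t)=\Phi(T,t)^\top p$ we have

$$p^\top Lv=\int_0^T\psi^\top Bv\,dt,\qquad p^\top Q(v)=J_\psi^T(v). \tag{5}$$

Let $\mathcal V_N$ be the space of inputs that are constant on each of $2^N$ equal subintervals of $[0,T]$. For a unit vector $a$, consider

$$\begin{aligned}
\mathcal{OPT}:\quad&\min_{v^1\in\mathcal V_N\cap\ker L,\ v^2\in\mathcal V_N}\ \tfrac12|p|^2+\tfrac1N\big(\|v^1\|_2^2+\|v^2\|_2^2\big),\\
&\text{where }p=\Phi(T,0)a+Q(v^1)+Lv^2 .
\end{aligned} \tag{6}$$

A *second-order critical point* is a point of this linear space at which the gradient vanishes and the Hessian is positive semidefinite. One exists because the cost is coercive.

**Lemma 4.** In Class I or II, there are $N$ and $C$ such that, for every nominal trajectory and unit vector $a$, every second-order critical point of (6) satisfies

$$|p|\le\tfrac14,\qquad \|v^1\|_{[0,T]}+\|v^2\|_{[0,T]}\le C .$$

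In Class I, this also holds when (6) is restricted to $v^1=0$.

*Proof.* Stationarity in $v^1$, tested in the direction $v^1$, and stationarity in $v^2$ give

$$p^\top Q(v^1)=-\tfrac1N\|v^1\|_2^2,\qquad p^\top Lh=-\tfrac2N\int_0^T(v^2)^\top h\,dt\quad(h\in\mathcal V_N). \tag{7}$$

Set $\psi(t)=\Phi(T,t)^\top p$. Multiplying the definition of $p$ by $p^\top$ and using (7) yields

$$|p|^2+\tfrac1N\big(\|v^1\|_2^2+2\|v^2\|_2^2\big)=\psi(0)^\top a . \tag{8}$$

With $K=e^{\bar aT}$, the right side is at most $K|p|$. Hence $|p|\le K$ and $\|v^1\|_2,\|v^2\|_2\le K\sqrt N$. For fixed $N$, this bounds the inputs in the supremum norm. The Hessian condition in $v^1$ reads

$$J_\psi^T(h)+2|Q(v^1,h)|^2+\tfrac1N\|h\|_2^2\ge0\qquad(h\in\mathcal V_N\cap\ker L). \tag{9}$$

Suppose that for every $N$ some instance has a second-order critical point with $|p|>1/4$. By (8), its costate $\psi_N$ satisfies

$$K^2\ge|\psi_N(0)|\ge|p|^2\ge\tfrac14|\psi_N(T)|\ge\tfrac1{16}.$$

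Lemma 1 gives a limit costate $\psi$ with $|\psi(T)|\le4|\psi(0)|$. By (5) and (7),

$$\Big|\int_0^T\psi_N^\top Bh\,dt\Big|\le2KN^{-1/2}\|h\|_2\qquad(h\in\mathcal V_N).$$

The spaces $\mathcal V_N$ are nested and have dense union. Hence $B^\top\psi=0$ on $[0,T]$. In Class I this contradicts Lemma 3, and (9) has not been used.

In Class II, it remains to show that $\operatorname{ind}_T\psi\le2n$. Otherwise $J_\psi^T$ is negative definite on a space $V$ of dimension $2n+1$. After perturbing a basis, we may assume that $V\subset\mathcal V_{N_0}$ for some $N_0$, although its elements need no longer be closed. By Lemma 1(a), $J_{\psi_N}^T(h)\le-\eta\|h\|_2^2$ on $V$ for large $N$ in the subsequence.

In the $N$th instance, the equations $Lh=0$ and $Q(v^1,h)=0$ impose at most $2n$ linear conditions. They therefore have a nonzero solution $h\in V$, which violates (9) once $1/N<\eta$. Thus $\operatorname{ind}_T\psi\le2n$, contradicting Lemma 3. ∎

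**Control law construction.** At time $jT$, measure $s_j=|\tilde x(jT)|$. If $s_j=0$, apply $\tilde u=0$ on the next window. Otherwise, take any second-order critical point of (6) for the plan shifted by $jT$ and for $a=\tilde x(jT)/s_j$. Apply

$$\tilde u(jT+t)=\sqrt{s_j}\,v^1(t)+s_j\,v^2(t),\qquad0\le t<T. \tag{10}$$

In Class I, use the restricted problem with $v^1=0$.

**Theorem 1.** The controller (10) has preview $T$. It achieves exponent $1$ in Class I and exponent $1/2$ in Class II.

*Proof.* Consider one window, starting from a small error $sa$, and first let $w=0$. Let $\xi^1$ be the state of the variation $v^1$. By (3) and Grönwall's inequality, $\tilde x=O(\sqrt s)$, and then $\tilde x=\sqrt s\,\xi^1+O(s)$. Consequently $r=sH_t(\xi^1,v^1)+O(s^{3/2})$. Since $Lv^1=0$,

$$\tilde x(T)=s\big(\Phi(T,0)a+Lv^2+Q(v^1)\big)+O(s^{3/2})=sp+O(s^{3/2}).$$

All constants are uniform by Lemma 4.

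The input is fixed during the window, so a small disturbance changes the state by at most a constant times its supremum. Hence, for small $s_j$ and $w$,

$$s_{j+1}\le\tfrac12s_j+C\|w\|_{[0,(j+1)T]}.$$

If $\bar s$ is small, induction keeps every $s_j$ in this range and gives $s_j\le2^{-j}s_0+2C\|w\|_{[0,jT]}$. Within window $j$,

$$|\tilde x(t)|+|\tilde u(t)|\le C\big(\sqrt{s_j}+\|w\|_{[0,t]}\big).$$

This proves (2) with $\theta=1/2$ and $\sigma=(\ln2)/T$. When $v^1=0$, the last bound holds with $s_j$ in place of $\sqrt{s_j}$, which gives $\theta=1$. ∎

### B. Limits on all controllers

A one-sided costate prevents quadratic terms from correcting an error in one direction. To use this, we must approximate the actual error by a variation over an infinite horizon. Along an arbitrary nominal trajectory, long transients can amplify the approximation error. We therefore first select a trajectory with regular growth rates.

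We use the one-sided multiplicative ergodic theorem [19], [20] in the following form. For a continuous invertible matrix cocycle over a continuous map of a compact metric space with an ergodic probability measure, at almost every point each nonzero solution has an exact exponential growth rate. These rates define a flag of subspaces. The growth rate of the absolute determinant is their sum, counted with multiplicity.

Along a given nominal trajectory, let $\Sigma(t)$ be the span of the values at time $t$ of its singular costates, and let $\mathcal R(t)=\Sigma(t)^\perp$. Every variation satisfies $\xi(t)\in\mathcal R(t)$, because $\psi^\top\xi$ is constant for singular $\psi$.

**Lemma 5.** Suppose some persistent costate is one-sided with margin $c\ge0$. Then there is a nominal trajectory with the following properties.

(a) It has a singular costate $\psi$, one-sided with margin $c$, such that $|\psi(0)|=1$ and $|\psi(t)|=e^{2\kappa t+o(t)}$ for some $\kappa\le0$.

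(b) Its singular costates have a basis $\psi^1,\dots,\psi^l$ with $|\psi^i(t)|=e^{\chi_it+o(t)}$. Every unit vector in $\Sigma(t)$ is a combination of the vectors $\psi^i(t)/|\psi^i(t)|$ with coefficients bounded by $e^{o(t)}$.

(c) There are $\ell,C>0$ and times $0=t_0<t_1<\cdots$ with $\ell\le t_{j+1}-t_j=o(t_j)$ such that the following holds for $j\ge1$. Each $y\in\mathcal R(t_j)$ equals $\xi(t_j)$ for a variation whose input is supported in $[t_j-\ell,t_j]$ and bounded by $C|y|$.

*Proof.* Consider pairs consisting of a nominal trajectory and a costate with $|\psi(0)|=1$. With the convergence of Lemma 1, they form a compact metrizable space. Shifting by one time unit and renormalizing defines a continuous map $S$ on this space. Let $Z$ be the closure of the forward orbit of the given pair. By Lemmas 1 and 2, every point of $Z$ is singular and becomes one-sided with margin $c$ after finitely many shifts.

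The Birkhoff sums of the continuous function $\log|\psi(1)|$ equal $\log|\psi(k)|$. Along the given orbit they are bounded above. Hence a limit of the empirical measures of that orbit is an invariant measure on $Z$ for which this function has nonpositive mean. Fix an ergodic component with the same property. Birkhoff's theorem gives the growth rate in (a) almost everywhere.

Apply the multiplicative ergodic theorem to the costate equation. Choose a basis adapted both to the resulting flag and to the subspace $\Sigma(0)$. The growth rates of the corresponding solutions sum to that of the determinant. The matrix of normalized solutions therefore has absolute determinant $e^{o(t)}$, so its inverse has norm at most $e^{o(t)}$. This proves (b).

For integers $\ell\ge1$, define

$$\Gamma_\ell=\int_0^\ell\Phi(\ell,t)BB^\top\Phi(\ell,t)^\top dt,\qquad d_*=\max_\ell\operatorname{rank}\Gamma_\ell=n-\dim\Sigma(0).$$

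The function $d_*$ is measurable and does not increase under $S$, so it is almost everywhere constant. If it is zero, (c) is trivial. Otherwise, for some $\ell$ and $\eta>0$, the set where $\Gamma_\ell$ has $d_*$ eigenvalues at least $\eta$ has positive measure.

Almost every orbit visits this set with a positive limiting frequency, so the gaps between visits near time $k$ are $o(k)$. Keep every $\ell$th visit, and add $\ell$ to its time to obtain the $t_j$. The Gramian of $[t_j-\ell,t_j]$ has range contained in $\mathcal R(t_j)$, and equality holds by dimension. The minimum-energy input then gives (c).

Finally, choose a point whose whole forward orbit has these properties, and shift it until it is one-sided with margin $c$. ∎

**Theorem 2.**

(a) If a persistent costate exists, no exponent above $1/2$ is achievable.

(b) In Class III, no exponent above $1/3$ is achievable.

(c) If a persistent costate is one-sided with positive margin and $B$ has full column rank on $\mathcal X$, no exponent is achievable.

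*Proof.* Suppose $\theta$ is achievable. For (a), use the given costate, normalized so that $|\psi(0)|=1$. For (b) and (c), use the trajectory and costate of Lemma 5. Take $w=0$ and $\tilde x(0)=s\psi(0)$ with $s>0$ small. After renaming $\sigma$, (2) gives

$$|\tilde x(t)|+|\tilde u(t)|\le\varepsilon e^{-\sigma t},\qquad s\le\varepsilon=Cs^\theta. \tag{11}$$

All constants and $o(t)$ terms below are independent of $s$. Since $\psi^\top\tilde x\to0$ and $\frac d{dt}\psi^\top\tilde x=\psi^\top r$,

$$s+\int_0^\infty\psi^\top r\,dt=0. \tag{12}$$

By (3), this implies $s\le C\varepsilon^2$. Letting $s\to0$ proves (a).

For (b) and (c), set

$$\rho=|\psi|^{1/2},\qquad E^2=\int_0^\infty\rho^2|\tilde x|^2dt,\qquad\Delta=s+\varepsilon E .$$

Then $E\le C\varepsilon$. Since $|r|\le C\varepsilon e^{-\sigma t}|\tilde x|$, the Cauchy–Schwarz inequality gives

$$\int_0^\infty e^{3\sigma t/4}\rho|r|\,dt\le C\varepsilon E\le C\Delta. \tag{13}$$

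*Step 1: the uncontrollable part of the error.* Let $P(t)$ be the orthogonal projection onto $\Sigma(t)$. Put $\beta_i=\chi_i-\kappa$, so that $|\psi^i|/\rho=e^{\beta_it+o(t)}$. We have $\frac d{dt}(\psi^i)^\top\tilde x=(\psi^i)^\top r$.

If $\beta_i\le\sigma/2$, then $\chi_i\le\sigma/2$, so $(\psi^i)^\top\tilde x\to0$ and we integrate over $[t,\infty)$. If $\beta_i>\sigma/2$, we integrate over $[0,t]$. In both cases (13) yields

$$|(\psi^i)^\top\tilde x(t)|\le C\Delta\,e^{(\beta_i-\sigma/2)t+o(t)}.$$

Lemma 5(b) now gives

$$\rho(t)|P(t)\tilde x(t)|\le C\Delta\,e^{-\sigma t/2+o(t)}. \tag{14}$$

*Step 2: approximation by a variation.* Define $\zeta$ by

$$\dot\zeta=A\zeta+B\nu+r,\qquad\zeta(0)=\tilde x(0).$$

On each window $[t_j-\ell,t_j]$, choose $\nu$ by Lemma 5(c) to cancel the component of $\zeta(t_j)$ in $\mathcal R(t_j)$. Set $\nu=0$ elsewhere.

The pair $(\xi,v)=(\tilde x-\zeta,\tilde u-\nu)$ is a variation. Hence $P\zeta=P\tilde x$, and so $\zeta(t_j)=P(t_j)\tilde x(t_j)$ for $j\ge1$. On $[t_j,t_{j+1}]$, Grönwall's inequality and $|\dot\rho|\le\bar a\rho$ give

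$$\rho(|\zeta|+|\nu|)\le Ce^{C(t_{j+1}-t_j)}\Big(\rho(t_j)|\zeta(t_j)|+\int_{t_j}^{t_{j+1}}\rho|r|\,dt\Big).$$

Using (13), (14), and $t_{j+1}-t_j=o(t_j)$, we obtain

$$\rho(|\zeta|+|\nu|)\le C\Delta\,e^{-\sigma t/4}. \tag{15}$$

*Step 3: the sign of its second variation.* By (11) and (15), $\rho(|\xi|+|v|)$ decays exponentially. Follow $v$ until time $t_j-\ell$, and then close the variation using Lemma 5(c). The closing segment contributes $O(\rho^2|\xi|^2)$, evaluated at $t_j-\ell$, to each side of (4). This tends to zero as $j\to\infty$. Therefore

$$J_\infty:=\int_0^\infty\psi^\top H_t(\xi,v)\,dt\ \ge\ c\int_0^\infty\rho^2|\xi|^2dt\ \ge\ \tfrac c2E^2-C\Delta^2. \tag{16}$$

*Step 4: comparison with the actual error.* We have

$$H_t(\tilde x,\tilde u)-H_t(\xi,v)=F[\tilde x,\zeta]-\tfrac12F[\zeta,\zeta]+\sum_i\nu_iN_i(\tilde x-\zeta)+\sum_i\tilde u_iN_i\zeta .$$

Multiply by $\psi^\top$ and integrate. By (15), the first three terms contribute $O(E\Delta+\Delta^2)$. Call the last contribution $D$. The cubic remainder in (3) contributes $O(\varepsilon E^2)$, which is $O(E\Delta)$. Thus (12) and (16) imply

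$$s+\tfrac c2E^2\le|D|+C(E\Delta+\Delta^2). \tag{17}$$

By (11) and (15), $|D|\le C\varepsilon\Delta$. Since $E\le C\varepsilon$ and $\Delta\le s+C\varepsilon^2$, inequality (17) gives $s\le C(\varepsilon s+\varepsilon^3)$. Letting $s\to0$ forces $\theta\le1/3$, which proves (b).

For (c), let $B^+=(B^\top B)^{-1}B^\top$, which is bounded and Lipschitz in time. Then $\tilde u=B^+(\dot{\tilde x}-A\tilde x-r)$. Let $q=(B^+)^\top(\psi^\top N_i\zeta)_{i=1}^m$. It satisfies

$$|q|\le C\rho^2|\zeta|,\qquad|\dot q|\le C\rho^2(|\zeta|+|\nu|+|r|).$$

Since $q^\top\tilde x\to0$, integration by parts gives

$$D=-q(0)^\top\tilde x(0)-\int_0^\infty\big(\dot q^\top\tilde x+q^\top(A\tilde x+r)\big)dt=O(s^2+E\Delta).$$

Now (17) becomes

$$s+\tfrac c2E^2\le C(E+s)s+C\varepsilon E^2 .$$

As $s\to0$, both $E$ and $\varepsilon$ tend to zero, so this is impossible when $c>0$. ∎

### C. The classification

Theorems 1 and 2 combine to give the main result.

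**Theorem 3.** In the setting of Section II:

1. Exponent $1$ is achievable if and only if some exponent above $1/2$ is achievable, if and only if there is no persistent costate.
2. Exponent $1/2$ is achievable if and only if some exponent above $1/3$ is achievable, if and only if no persistent costate is one-sided.

Whenever exponent $1$ or $1/2$ is achievable, it is achievable with finite preview.

### D. A frequency-domain test at an equilibrium

Let $\mathcal X\times\mathcal U$ consist of one equilibrium, so that $A$, $B$ and $H$ are constant. Class I is then the Hautus stabilizability condition. We derive its second-order counterpart, using the classical correspondence between quadratic integrals and frequency-domain inequalities [21].

Extend $H$ to a symmetric complex bilinear map on pairs $(\xi,v)$, and put

$$G(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix}.$$

An *uncontrollable pair* is $(\mu,\psi)$ with $\psi\ne0$, $A^\top\psi=\mu\psi$ and $B^\top\psi=0$. Define the rational $m\times m$ matrix $\Pi_\psi$ by

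$$a^\top\Pi_\psi(\omega)\,b=\psi^\top H\big(G(\tfrac\mu2-i\omega)a,\ G(\tfrac\mu2+i\omega)b\big).$$

It is Hermitian when $\mu,\psi,\omega$ are real.

**Corollary 1.** Exponent $1/2$ fails to be achievable at the equilibrium if and only if there is an uncontrollable pair with $\operatorname{Re}\mu\ge0$ such that either

- $\mu$ and $\psi$ are real, and $\Pi_\psi(\omega)\ge0$ for all real $\omega$ at which it is defined; or
- $\mu$ is not real, and $\Pi_\psi\equiv0$.

*Proof.* For a closed variation with Laplace transform $\hat v$, Parseval's identity expresses the second variation of $e^{-\mu t}\psi$ as

$$\frac1{2\pi}\int_{\mathbb R}\hat v(\tfrac\mu2-i\omega)^\top\Pi_\psi(\omega)\,\hat v(\tfrac\mu2+i\omega)\,d\omega .$$

Under either condition, the real part of $e^{-\mu t}\psi$ is therefore a one-sided persistent costate.

Conversely, let $\mathcal K$ consist of zero and the initial values of one-sided persistent costates. It is a closed convex cone, invariant under $e^{-A^\top t}$ for $t\ge0$. Suppose $\mathcal K\ne\{0\}$.

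If $\mathcal K$ contains a line, the complexification of the invariant subspace $\mathcal K\cap-\mathcal K$ contains an eigenvector of $A^\top$ with zero second variation. It can be chosen real if its eigenvalue is real. Otherwise $\mathcal K$ has a compact convex base, and Brouwer's theorem gives an eigenvector of $e^{-A^\top t}$ in $\mathcal K$. For small $t>0$ it is also an eigenvector of $A^\top$, by the power series of the logarithm. In both cases, boundedness gives $\operatorname{Re}\mu\ge0$.

Let $\pi_A$ be the characteristic polynomial of $A$. For smooth $y$ with compact support in $(0,\infty)$, the input $v=\pi_A(d/dt)(e^{\mu t/2}y)$ gives a closed, possibly complex, variation. The second variation becomes a constant-coefficient differential form in $y$, with symbol

$$\pi_A(\tfrac\mu2-i\omega)\,\pi_A(\tfrac\mu2+i\omega)\,\Pi_\psi(\omega).$$

Test its Hermitian extension in the real case, and its bilinear extension otherwise, on waves $e^{\pm i\omega t}$ with increasingly long smooth cutoffs. This gives $\Pi_\psi\ge0$ and $\Pi_\psi\equiv0$, respectively. ∎

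## IV. Application to Feedback Motion Planning

Let $x(0)=x^\star(0)$ and $|w|\le\bar w\le\bar s$. In Class II, Theorem 1 confines the state and input to tubes of radius $C\sqrt{\bar w}$ around any nominal trajectory. A plan is therefore safe if it keeps this distance from the constraints.

If the disturbance acts on a persistent costate, this order cannot be improved. That remains true if exponential recovery is dropped and the disturbance is known in advance.

**Proposition 1.** Suppose a persistent costate satisfies

$$\gamma:=\liminf_{T\to\infty}\frac{\int_0^T|B_w(x^\star)^\top\psi|\,dt}{\int_0^T|\psi|\,dt}>0 .$$

This is automatic if $[B\ \ B_w]$ has rank $n$ on $\mathcal X$. Then there are $c_1,R_0>0$ with the following property. For each $\bar w$, there is a disturbance bounded by $\bar w$ under which $\tilde x(0)=0$ and $|\tilde x|+|\tilde u|\le R\le R_0$ on $[0,\infty)$ imply $R\ge c_1\sqrt{\bar w}$.

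*Proof.* Choose $w$ of length $\bar w$ in the direction of $B_w(x^\star)^\top\psi$, and $w=0$ where this vector vanishes. Then

$$\tfrac d{dt}\psi^\top\tilde x\ge\bar w\,|B_w(x^\star)^\top\psi|-C|\psi|(R^2+R\bar w).$$

Integrate over $[0,T]$ and divide by $\int_0^T|\psi|$. The left side is at most $R|\psi(T)|/\int_0^T|\psi|$. Since $\psi$ is bounded, this tends to zero along some sequence $T\to\infty$, whether or not the integral converges. Hence $\gamma\bar w\le C(R^2+R\bar w)$. Take $R_0=\min\{1,\gamma/(2C)\}$. ∎

## V. Comparisons With the RCCM-Based Approach

Suppose the first synthesis inequality of [1, Theorem 1] holds on $\mathcal X\times\mathcal U$ at $w=0$, with dual metric $W>0$ and rate $\lambda>0$. Its upper left block gives

$$\psi^\top\big(\langle AW\rangle-\dot W+\lambda W\big)\psi\le0 \tag{18}$$

whenever $B^\top\psi=0$. Along a singular costate, (18) says that $\frac d{dt}\psi^\top W\psi\ge\lambda\psi^\top W\psi$, so the costate is unbounded. Thus an RCCM can exist only in Class I.

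By Theorem 3, square-root tubes require this growth only for one-sided costates. This yields a weaker offline condition that is still linear in $W$ for fixed $\lambda$.

**Proposition 2.** Let $B$ be constant, and define

$$\mathcal C(x)=\{\psi:\ B^\top\psi=0,\ \ B^\top\nabla^2(\psi^\top f)(x)B\ge0\}.$$

Every one-sided costate satisfies $\psi(t)\in\mathcal C(x^\star(t))$ for all $t$. Consequently, exponent $1/2$ is achievable if some $C^1$ metric $W>0$ and some $\lambda>0$ satisfy (18) for all $(x,u)\in\mathcal X\times\mathcal U$ and $\psi\in\mathcal C(x)$.

*Proof.* The first claim is the generalized Legendre condition [16, Ch. 20], and we include the short argument. Suppose $\psi^\top F[Ba,Ba]<0$ at time $t_0$ for some $a\in\mathbb R^m$. Take $v=a\dot y$, where $y$ is a smooth scalar function supported in $(t_0,t_0+h)$. On this interval, $\xi=Bay+O(\sqrt h\,\|y\|_2)$.

Since $F$ is continuous here, $J_\psi^{t_0+h}(v)\le-\eta\|y\|_2^2$ for some $\eta>0$ and small $h$. These inputs form an infinite-dimensional space, which contains a nonzero closed variation. Thus $\psi$ is not one-sided.

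Under (18), every one-sided costate is therefore unbounded, and Theorem 3 applies. ∎

## VI. Examples

### A. Planar VTOL vehicle

In the model of [1], the position $p$, body velocity $(v_x,v_z)$, and attitude $\phi$ satisfy

$$\begin{gathered}
\dot p=R(\phi)(v_x,v_z)^\top,\qquad\dot\phi=\omega,\qquad\dot\omega=\tau_2,\\
\dot v_x=v_z\omega-g\sin\phi+w\cos\phi,\qquad\dot v_z=-v_x\omega-g\cos\phi+\tau_1-w\sin\phi .
\end{gathered}$$

Here $R(\phi)$ is the planar rotation, and $\tau_1,\tau_2$ are the normalized thrust and torque, which may have either sign.

The Hessian in Proposition 2 is that of $\psi_{v_x}v_z\omega$ with respect to $(v_z,\omega)$. It is indefinite unless $\psi_{v_x}=0$. All three velocity components of a one-sided costate must therefore vanish identically. The costate equation then forces the remaining components to vanish. Hence the vehicle is never in Class III.

*With gravity.* Use the inertial velocity $V$, for which $\dot V=\tau_1\mathbf n(\phi)-(0,g)^\top$ and $\mathbf n=(-\sin\phi,\cos\phi)^\top$. A singular costate has $\psi_\omega=\psi_\phi=0$, $\psi_V^\top\mathbf n=0$, and $\tau_1\psi_V^\top\mathbf n'=0$. The component $\psi_V$ is affine in $t$ and not identically zero, so $\tau_1=0$ almost everywhere.

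For $g>0$, such a free fall leaves $\mathcal X$. Thus exponent $1$ is achievable on every compact planning set, including those that allow flips and intervals of zero thrust.

*On an air table.* Let $g=0$, and suppose the planning set contains rest at $\phi=0$. The constant costate in the $v_x$ direction is persistent and has $\gamma=1$. The vehicle is in Class II, and its smallest tube radius is $\Theta(\sqrt{\bar w})$ as $\bar w\to0$.

### B. A threshold that pointwise tests miss

Consider the following system, with any $B_w$ and any planning set containing rest at the origin:

$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_3+x_2^2-kx_1^2 .$$

Every singular costate has $\psi_3=\psi_3(0)e^{-t}\ne0$, and $(0,0,e^{-t})$ is persistent at the origin. Since $\psi^\top\xi=0$, a variation is closed as soon as $\xi_1(T)=\xi_2(T)=0$. The substitution $\xi_1=e^{t/2}y$ gives

$$J_\psi^T=\psi_3(0)\int_0^T\big(\dot y^2+(\tfrac14-k)y^2\big)dt .$$

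For $k>1/4$, this form takes both signs on long horizons, so the best exponent is $1/2$. For $k<1/4$, the costate at the origin has positive margin, so no exponent is achievable. The cone $\mathcal C(x)$ does not depend on $k$, and for every $k$ the form is definite on short horizons.

### C. The exponent $1/3$ is attained

Consider Kawski's system [11], $\dot x_1=u$, $\dot x_2=x_2+x_1^3$, on a planning set containing rest at the origin. The second variation vanishes there, so the system is in Class III.

Starting from an error of size $s$, use one time unit and an input deviation $O(s)$ to bring $\tilde x_1$ to zero. During the next time unit, let $\tilde x_1$ be a multiple of a fixed smooth nonnegative bump. The quantity $(a+b)^3-a^3$ has the sign of $b$ and modulus at least $|b|^3/4$. By the intermediate value theorem, a multiple of size $O(s^{1/3})$ gives $\tilde x(2)=0$ in the absence of disturbances.

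The iteration in the proof of Theorem 1 then achieves exponent $1/3$. Hence Theorem 2(b) is sharp.

## VII. Conclusion

For small disturbances and compact planning sets, persistent costates and their second variations decide whether all nominal trajectories can be tracked with linear or square-root tubes and exponential recovery. Contraction metrics can certify only the first case. In the second, finite preview and any second-order critical point of (6) suffice. Outside these two cases, no controller achieves an exponent above $1/3$.

We have not determined the best exponent for general systems in Class III. Computing the horizon and tube constant from an offline certificate also remains open.
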